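# The Safe Constant Step-Size of the BFGS Method Is of Order $\kappa^{-7/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed quasi-Newton methods commonly replace the line search with a constant step-size $\alpha$. We determine how small $\alpha$ must be for the unmodified BFGS update on smooth, strongly convex functions with condition number $\kappa$. If $\alpha\le c\kappa^{-7/4}$, the method converges linearly in every dimension, from every initial point and every positive-definite initial matrix. Conversely, for every sufficiently small $\alpha$, there is a function of four variables with $\kappa=O(\alpha^{-4/7})$ on which a run of the method tends to infinity. In each dimension $n\ge4$, the threshold for guaranteed convergence is therefore $\Theta(\kappa^{-7/4})$, whereas Newton's method tolerates the step-size $1/\kappa$. The divergence result carries over to the distributed quasi-Newton method DQN with BFGS updates on every network. The convergence result carries over when the agents start in agreement and average exactly.

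## I. Introduction

Quasi-Newton methods are attractive in multi-agent optimization because they learn curvature from gradients, so agents need to exchange only vectors. Their classical global theory rests on a line search. In a network, each trial of a line search requires a further evaluation of the aggregate objective by all agents.

Shorinwa and Schwager [1] therefore run their distributed quasi-Newton method (DQN) without a line search. They remark that a constant step-size is often enough. Their analysis assumes a uniform bound on the inverse-Hessian estimates, and they leave step-size selection and convergence rates to future work. This raises a question that is already meaningful for one agent: *which constant step-sizes are safe when nothing is assumed about, or done to, the BFGS matrices?*

Gradient descent and Newton's method suggest the answer $1/\kappa$. We show that this is wrong by a polynomial factor. Our contributions are the following.

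1. For smooth, strongly convex objectives, we prove global linear convergence whenever $\alpha\le c\kappa^{-7/4}$. The constant $c$ is absolute. The initial matrix affects only the length of a transient, and does so logarithmically.
2. We prove that the exponent $7/4$ is optimal in every dimension $n\ge4$, by constructing a function on which the iterates diverge.
3. We transfer the divergence result to DQN with BFGS updates on any network, and the convergence result to the same method with exact averaging and a common start.

Section II reviews related work, and Section III fixes notation. Section IV formulates the problem. Sections V and VI present the convergence and divergence results, and Section VII applies them to DQN. Section VIII concludes. The longer proofs are in the appendices.

## II. Related Work

Powell [2] proved global convergence of BFGS on convex functions with a Wolfe line search. Byrd and Nocedal [3] recast the argument using a trace–determinant potential. Explicit global rates with line searches are due to Rodomanov [4] and to Jin, Jiang and Mokhtari [5], and affine-invariant rates to Jin and Mokhtari [6]. Our determinant potentials descend from [2], [3], but they must also pay for steps that increase the objective.

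Without a line search, unit steps give local convergence [7]. Gao and Goldfarb [8] compute an adaptive step-size from local curvature, for which Yu, Gao and Luo [9] prove explicit global rates. Agafonov et al. [10] analyze another step-size schedule. In the distributed setting, D-BFGS [11] regularizes its matrices, and [1] assumes that they are bounded. None of these works determines the safe constant step-sizes of the unmodified method. The closest comparison is the theorem of Karimireddy, Stich and Jaggi [12], which implies that Newton's method converges globally for $\alpha\le1/\kappa$.

Our counterexample prescribes the iterates first and fits a function afterwards. This strategy appears in Dai's nonconvex example for BFGS [13] and in the strongly convex example of Liu et al. for the DFP update [14]. Both use line searches. We fit the function with the interpolation theorem of Taylor, Hendrickx and Glineur [15].

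## III. Notation and Preliminaries

We write $u\cdot v$ for the inner product, $|v|$ for the Euclidean norm, and $\|v\|_A^2=v\cdot Av$. The symbols $O$, $\lesssim$ and $\asymp$ hide absolute constants. When one step is under discussion, we drop its index and mark updated quantities with $+$.

We use the following result [15]. If finitely many triples $(x_k,g_k,f_k)$ satisfy
$$f_i-f_j-g_j\cdot(x_i-x_j)\ge \frac{|g_i-g_j|^2}{2L}\qquad\text{for all } i,j,\tag{1}$$
then some convex function with $L$-Lipschitz gradient has value $f_k$ and gradient $g_k$ at each $x_k$. By the Arzelà–Ascoli theorem, the same holds for countably many triples.

## IV. Problem Formulation and the Centralized BFGS Method

**Assumption 1.** For some $A\succ0$, the function $f:\mathbb R^n\to\mathbb R$ is $1$-strongly convex and $\kappa$-smooth with respect to $\|\cdot\|_A$.

This includes every $\mu$-strongly convex, $L$-smooth function with $L/\mu\le\kappa$. The method does not know $A$. We denote the minimum value by $f^\star$.

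Given $x_0$ and $H_0\succ0$, put $g=\nabla f(x)$, $s=x_+-x$ and $y=g_+-g$. The method is
$$x_+=x-\alpha Hg,\qquad H_+=\Big(I-\frac{sy^T}{y\cdot s}\Big)H\Big(I-\frac{ys^T}{y\cdot s}\Big)+\frac{ss^T}{y\cdot s}.\tag{2}$$
It stays at $x$ if $g=0$. With $B=H^{-1}$, define
$$a=g\cdot Hg,\quad p=\frac{Hg}{a},\quad \ell=\alpha a,\quad w=\frac{y\cdot s}{\ell^2},\quad m=aw,\quad t=\ell w=\alpha m.$$
Then $s=-\ell p$, $g\cdot p=1$ and $g_+\cdot p=1-t$. We call $\ell$ the *length* of the step and $w$ its *curvature*. The step *overshoots* the minimum along its line exactly when $t>1$.

The matrices $\bar H=H-app^T$ and $\bar B=B-gg^T/a$ are positive semidefinite, with kernels spanned by $g$ and $p$, respectively. The standard BFGS identities read
$$B_+=\bar B+\frac{yy^T}{y\cdot s},\qquad \det B_+=m\det B.\tag{3}$$
Finally, write $y=t(r-g)$, so that $r\cdot p=0$, and put $q=\bar Hr$ and $Z=(1-t)^2+w\,r\cdot q$.

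**Lemma 1 (One Step).** *If $g_+\ne0$, then*
$$a_+=\frac Zw,\qquad p_+=p+\frac{wq+t(1-t)p}{Z},\tag{4}$$
$$\bar H_+-\bar H=\frac{t^2}{w}pp^T-a_+(p_+-p)(p_+-p)^T.\tag{5}$$
*Equivalently,*
$$\bar H_+-\bar H=-\frac{wqq^T+t(1-t)(pq^T+qp^T)-t^2(r\cdot q)pp^T}{Z}.\tag{6}$$

*Proof.* See Appendix A. ∎

By (5), $\bar H$ can grow only through a term quadratic in $t$. Both main results concern how fast this term can accumulate.

## V. Convergence below the Threshold

The method is invariant under linear changes of variables, so in the next two lemmas we take $A=I$. For $\rho>0$, define
$$\nu_\rho=a\,p\cdot(\rho I+\bar H)^{-1}p,\qquad \theta_\rho=\frac1{1+\nu_\rho},\qquad \beta_\rho=\max\Big\{1,\frac{1+\nu_\rho}{4\kappa}\Big\},$$
$$J_\rho=\det(I+\rho B),\qquad \Psi_\rho=\det(I+\bar H/\rho),\qquad D_\rho=\beta_\rho\Psi_\rho\ge1.$$
We omit $\rho$ when it is clear. The potential $D_\rho$ grows slowly, and it drops at steps with large $m$.

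**Lemma 2 (Matrix Potential).** *Under Assumption 1, for $1/\kappa\le\rho\le1$,*
$$\frac{D_+}{D}\le\min\Big\{\frac{8\rho\kappa^2}{m},\ \frac{1+\alpha^2m\nu}{\beta}\Big\},\qquad\text{and}\qquad \frac{1+\alpha^2m\nu}{\beta}\le\frac1\beta+4\alpha\kappa t.$$

To measure progress, fix $\eta>0$ and set
$$\Gamma=\max_z\Big\{f(x)-f(z)-\frac\eta2\|z-x\|_B^2\Big\},\qquad V=\Gamma J_\eta .$$

**Lemma 3 (Progress).** *Under Assumption 1, $\Gamma\le f(x)-f^\star\le V$, and*
$$\frac{V_+}{V}\le(1+\eta\kappa)\Big(1-(1-\theta_\eta)(1-t)\frac{\alpha a}{\Gamma}\Big).$$

Both lemmas are proved in Appendix A.

**Theorem 1 (Convergence).** *There are absolute constants $c,C>0$ with the following property. Let Assumption 1 hold, let $0<\alpha\le c\kappa^{-7/4}$, and let $x_0$ and $H_0\succ0$ be arbitrary. Put*
$$E=1+\log\det(I+\kappa AH_0)+\log\det(I+A^{-1}H_0^{-1}).$$
*Then, for every $K\ge C\kappa E/\alpha$,*
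$$f(x_K)-f^\star\le \exp\Big(-\frac{\alpha K}{128\kappa}\Big)\big(f(x_0)-f^\star\big).$$

*Proof.* See Appendix B. ∎

**Remark 1.** Since $A$ is arbitrary, $\kappa$ measures how much the curvature varies from point to point. Ill-conditioning of $A$ enters only through the logarithms in $E$.

## VI. Divergence above the Threshold

**Theorem 2 (Divergence).** *There are absolute constants $\alpha_0,C>0$ with the following property. For every $\alpha\in(0,\alpha_0]$, there exist a function $f:\mathbb R^4\to\mathbb R$ satisfying Assumption 1 with $\kappa\le C\alpha^{-4/7}$, a point $x_0$, and a matrix $H_0\succ0$ for which the iterates of (2) satisfy $|x_k|\to\infty$.*

*Proof.* See Appendix C. ∎

After a linear change of variables, $\kappa$ is the ordinary ratio $L/\mu$.

In the construction, the iterates descend a narrow valley along a thin helix, and the objective falls very slowly. Meanwhile, the positive term in (5) accumulates in the fourth coordinate. The helix then widens, and the accumulated eigenvalue is released in one overshooting step. This step gains more height than the whole descent lost, and the cycle repeats at a larger scale.

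Let $\alpha_n^\star(\kappa)$ be the supremum of all $\bar\alpha$ such that (2) converges to the minimizer for every $\alpha\in(0,\bar\alpha]$, every $f$ on $\mathbb R^n$ satisfying Assumption 1, and all $x_0$ and $H_0\succ0$.

**Corollary 1 (Sharp Threshold).** *For all $n\ge4$ and $\kappa\ge1$, we have $\alpha_n^\star(\kappa)\asymp\kappa^{-7/4}$.*

*Proof.* Theorem 1 gives the lower bound. For large $\kappa$, Theorem 2 gives the upper bound, after we append decoupled quadratic coordinates started at their minimizer. For bounded $\kappa$, note that $\alpha=2$ fails for $f=|x|^2/2$ and $H_0=I$. ∎

## VII. Distributed Unconstrained Optimization

Let $f=\frac1N\sum_if_i$, where agent $i$ holds the differentiable function $f_i$. Given a doubly stochastic matrix $W$ and step-sizes $\alpha_i>0$, DQN [1] performs
$$z_i=-\sum_jW_{ij}H_jv_j,\qquad x_i^+=\sum_jW_{ij}(x_j+\alpha_jz_j),$$
$$v_i^+=\sum_jW_{ij}\big(v_j+\nabla f_j(x_j^+)-\nabla f_j(x_j)\big).$$
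In its BFGS variant, agent $i$ updates $H_i$ by (2) with the pair $(x_i^+-x_i,\ v_i^+-v_i)$.

**Corollary 2.** *Consider DQN with BFGS updates.*

*(i) Let $W=\mathbf 1\mathbf 1^T/N$, let $f$ satisfy Assumption 1, and start from $x_i=x_0$, $v_i=\nabla f(x_0)$ and arbitrary $H_i\succ0$. If the mean $\alpha$ of the step-sizes is at most $c\kappa^{-7/4}$, then every agent obeys the bound of Theorem 1, with $H_0$ the mean of the initial matrices.*

*(ii) For every $W$ and every common step-size $\alpha\le\alpha_0$, there are local objectives satisfying Assumption 1 with $\kappa\le C\alpha^{-4/7}$, and an initialization, for which all agents diverge.*

*Proof.* In (i), the agents always share $x$ and $v=\nabla f(x)$, so they use the same secant pair. For a fixed pair, the update (2) is affine in $H$. Hence the mean of the $H_i$ follows (2). In (ii), give every agent the function and initial data of Theorem 2. Mixing then has no effect. ∎

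Exact averaging can be carried out on any connected graph by passing vectors along a spanning tree.

## VIII. Conclusion

For smooth, strongly convex problems in dimension at least four, the safe constant step-size of unmodified BFGS is of order $\kappa^{-7/4}$. Our results leave open the sharp threshold in dimensions below four and for the DFP update. They also leave open convergence under inexact averaging.

## References

[1] O. Shorinwa and M. Schwager, "Distributed quasi-Newton method for multi-agent optimization," arXiv:2402.06778, 2024.

[2] M. J. D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches," *SIAM–AMS Proceedings*, vol. 9, 1976.

[3] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM J. Numer. Anal.*, vol. 26, 1989.

[4] A. Rodomanov, "Global complexity analysis of BFGS," arXiv:2404.15051, 2024.

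[5] Q. Jin, R. Jiang, and A. Mokhtari, "Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search," arXiv:2404.16731, 2024.

[6] Q. Jin and A. Mokhtari, "Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance," arXiv:2507.00361, 2025.

[7] C. G. Broyden, J. E. Dennis, and J. J. Moré, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, vol. 12, 1973.

[8] W. Gao and D. Goldfarb, "Quasi-Newton methods: Superlinear convergence without line searches for self-concordant functions," *Optim. Methods Softw.*, vol. 34, 2019.

[9] J. Yu, W. Gao, and L. Luo, "Explicit global convergence rates of BFGS without line search," arXiv:2509.22508, 2025.

[10] A. Agafonov, V. Ryspayev, S. Horváth, A. Gasnikov, M. Takáč, and S. Hanzely, "Simple stepsize for quasi-Newton methods with global convergence guarantees," arXiv:2508.19712, 2025.

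[11] M. Eisen, A. Mokhtari, and A. Ribeiro, "Decentralized quasi-Newton methods," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[12] S. P. Karimireddy, S. U. Stich, and M. Jaggi, "Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients," arXiv:1806.00413, 2018.

[13] Y.-H. Dai, "Convergence properties of the BFGS algorithm," *SIAM J. Optim.*, vol. 13, 2002.

[14] B. Liu, Z. Wang, Z. Wen, L. Zhang, and Y. Yuan, "On the nonconvergence of the DFP method," arXiv:2608.21708, 2026.

[15] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

## Appendix A. Proofs of Lemmas 1–3

**Lemma 1.** We have $I-sy^T/(y\cdot s)=I-p(g-r)^T$, and this matrix annihilates $p$. Since $\bar Hg=0$, (2) becomes
$$H_+=\bar H+pq^T+qp^T+(1/w+r\cdot q)pp^T.$$
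Multiplying by $g_+=(1-t)g+tr$ gives $H_+g_+=q+\big((1-t)/w+r\cdot q\big)p$, which yields (4). Subtracting $a_+p_+p_+^T$ from $H_+$ gives (5). Substituting (4) gives (6). ∎

**Lemma 2.** Assumption 1 gives $w\ge|p|^2$ and $|y|^2\le\kappa\,y\cdot s=\kappa\alpha^2am$. By the Sherman–Morrison formula, $\theta=1-a\,p\cdot(\rho I+H)^{-1}p$. It follows that, for every $\rho>0$,
$$\rho\,g\cdot(I+\rho B)^{-1}g=\theta a,\qquad \rho\,g\cdot(I+\rho\bar B)^{-1}g=\frac a\nu,\qquad \nu\le\frac m\rho.\tag{7}$$
Put $\Phi=\det(I+H/\rho)=(1+\nu)\Psi=J/\det(\rho B)$. The matrix determinant lemma and (3) give
$$J_+\le(1+\rho\kappa)(1-\theta)J,\qquad \Phi_+\le(1+\rho\kappa)\frac{\nu\Psi}{m}.\tag{8}$$
Now let $\rho\ge1/\kappa$, and note that $D=\max\{\Psi,\Phi/(4\kappa)\}$. Since $\nu\le4\kappa\beta$, we get $D_+\le\Phi_+\le8\rho\kappa^2D/m$. Since $\nu\le m/\rho$, we also get $\Phi_+\le2\kappa\Psi$, so
$$D_+\le\max\{\Psi_+,\Psi/2\}.\tag{9}$$
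By (5), $\bar H_+\preceq\bar H+\alpha^2m\,app^T$, and hence $\Psi_+\le(1+\alpha^2m\nu)\Psi$. The last claim of the lemma follows from $\nu\le4\kappa\beta$. ∎

**Lemma 3.** Clearly $\Gamma\le f(x)-f^\star$. Let $x^\star$ be the minimizer, and take $z=x+\tau(x^\star-x)$ with $\tau=1/(1+\eta\|B\|)$. Strong convexity gives $\Gamma\ge\tau(f(x)-f^\star)$. Since $\tau\ge1/J_\eta$, we obtain $f(x)-f^\star\le V$.

The expression maximized in $\Gamma$ is $1$-strongly concave in the norm of $I+\eta B$, and it vanishes at $x$. Its maximizer therefore lies within $\sqrt{2\Gamma}$ of $x$ in that norm. Let $d$ be the distance from a point $z$ to this maximizer.

Since $B_+\succeq\bar B$ and $\bar Bs=0$, Cauchy–Schwarz and (7) give
$$\eta\|z-x_+\|^2_{B_+}\ge\eta\|z-x\|_B^2-\frac\eta a\big(g\cdot(z-x)\big)^2\ge\eta\|z-x\|_B^2-\theta_\eta\big(d+\sqrt{2\Gamma}\big)^2.$$
Consequently,
$$\Gamma_+-f(x_+)+f(x)\le\max_{d}\Big\{\Gamma-\frac{d^2}2+\frac{\theta_\eta}2\big(d+\sqrt{2\Gamma}\big)^2\Big\}=\frac{\Gamma}{1-\theta_\eta}.$$
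Convexity gives $f(x_+)-f(x)\le g_+\cdot s=-\alpha a(1-t)$. Multiplying by the bound on $J_+$ in (8) completes the proof. ∎

## Appendix B. Proof of Theorem 1

Take $A=I$, $b=\alpha\kappa^{7/4}\le c$ and $\eta=\alpha/(64\kappa^2)$. We may assume that $g_0,\dots,g_K\ne0$.

Call a step *regular* if $m\le16\kappa$ and $Z\le9$. Regular steps have $t\le1/2$. Among the first $K$ steps, let $K'$ be the number of irregular ones, and put
$$U=\sum_{\text{regular}}m,\qquad P=\sum_{\text{regular}}\eta\nu_\eta .$$

*1) An estimate for $m\le16\kappa$.* In the norm of $(I+\rho\bar B)^{-1}$, (7) gives $\|g\|^2=a/(\rho\nu)\ge a/m$, while $\|y\|^2\le\kappa\alpha^2am$. Thus $\|y\|\le16\alpha\kappa^{3/2}\|g\|\le\|g\|/2$. Moreover,
$$I+\rho\bar B\preceq I+\rho B_+\preceq(1+\rho\kappa)(I+\rho\bar B).$$
Apply (7) at the new point and use $a_+=Za/m$. For every $\rho>0$, this yields
$$\frac{m}{4(1+\rho\kappa)}\le Z\nu\theta_+\le\frac{9m}{4}.\tag{10}$$

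*2) Irregular steps are rare.* Take $\rho=1/\kappa$. If $m>16\kappa$, Lemma 2 gives $D_+\le D/2$. If $m\le16\kappa$ and $Z>9$, then (8) and (10) give $\Psi_+=\theta_+\Phi_+\le\Psi/2$, so (9) again gives $D_+\le D/2$. A regular step multiplies $D$ by at most $1+4\alpha^2\kappa m$. Since $D\ge1$ and its initial value is at most $e^E$,
$$K'\log2\le E+4\alpha^2\kappa U.\tag{11}$$
As $U\le16\kappa K$, it follows that $K'\le K/2$.

*3) Bounds on $P$ and $U$.* Take $\rho=\eta$. From (8) and $J\ge1$,
$$\sum_{k=0}^{K}\theta_k\le E+\eta\kappa K\le2\eta\kappa K.$$
Since $1/\theta=1+\nu$, Cauchy–Schwarz over the regular steps gives $P+\eta K\ge K/(8\kappa)$. At a regular step, (10) gives $m\le72\nu\theta_+$, and hence $m\lesssim\sqrt{\kappa\nu\theta_+}$. A second use of Cauchy–Schwarz now yields
$$P\ge\frac K{16\kappa},\qquad U\lesssim\kappa\sqrt{PK}\lesssim\kappa^{3/2}P.\tag{12}$$

*4) The budget for overshoots.* From now on, take $\rho=\kappa^{-1/4}$. Lemma 2 gives $D_+/D\le8b/t$, so $D$ decreases when $t>1$. Any other step raises $\log D$ by at most $4\alpha\kappa$.

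After a regular step, (7) and Cauchy–Schwarz give
$$\theta_+a_+\ge\frac{\rho\,(g_+\cdot p)^2}{p\cdot(I+\rho B_+)p}=\frac{\rho(1-t)^2}{|p|^2+\rho w}\ge\frac{\rho}{8w},$$
so $\nu_+\le72/\rho$. A regular step that follows a regular step therefore raises $\log D$ by at most $72\alpha^2m/\rho$. There are at most $2K'+1$ other steps. Using (11), (12) and $\alpha\kappa^2\le\kappa^{1/4}$, we obtain
$$\sum_{t>1}\log\frac D{D_+}\le E+4\alpha\kappa(2K'+1)+72\alpha^2\kappa^{1/4}U\lesssim E+b\,\alpha P.\tag{13}$$

*5) The cost of an overshoot.* Let $t>1$. Smoothness and (7) give
$$\Gamma\ge\tfrac12g\cdot(\kappa I+\eta B)^{-1}g\ge\frac{\theta_\rho a}{2\kappa\rho}\ge\frac{a}{8\kappa^2\rho\beta}.$$
For $b\le1/64$, Lemma 3 therefore gives $V_+/V\le(1+\eta\kappa)(1+\beta t)$.

Put $u=D_+/D$. By Lemma 2, $u\le1/(8t)$ and $u\le1/\beta+4\alpha\kappa t$. Hence either $\beta\le2/u$ or $u^2\le\alpha\kappa$. In the second case, $\rho\ge\alpha\kappa$ and (7) give $\beta\le1+t/(\alpha\kappa)^2\le1+u^{-5}$. In both cases,
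$$1+\beta t\le(D/D_+)^6.\tag{14}$$

*6) Conclusion.* Strong convexity and (7) give $\Gamma\le\theta_\eta a/(2\eta)$. By Lemma 3, a regular step multiplies $V$ by at most $(1+\eta\kappa)(1-\alpha\eta\nu_\eta)$. Any other step with $t\le1$ multiplies it by at most $1+\eta\kappa$. By (12)–(14), for small $c$,
$$\log\frac{V_K}{V_0}\le\eta\kappa K-\alpha P+O(E+b\alpha P)\le-\frac{\alpha K}{64\kappa}+O(E).$$
Finally, $f(x_K)-f^\star\le V_K$ and $V_0\le e^E(f(x_0)-f^\star)$. The theorem follows for large $C$. ∎

## Appendix C. Proof of Theorem 2

We construct points, gradients and values, and fit a function to them at the end. A *state* consists of $x$, $g$ and $H\succ0$, or equivalently of $x,g,a,p,\bar H$. We specify a step by choosing $w>0$ and $r\perp p$. Equivalently, we may choose any new gradient with $y\cdot p<0$.

### A. Scales

Write points as $x=(x_1,\xi,z)$ with $\xi\in\mathbb R^2=\mathbb C$. Write other vectors as $v=(v_1,v_\xi,v_z)$, and put $v'=(v_\xi,v_z)$. Let
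$$S=\begin{pmatrix}G&h\\h^T&\chi\end{pmatrix}$$
be the lower right $3\times3$ block of $\bar H$, with $\chi$ a scalar. Since $\bar Hg=0$, the pair $(S,g)$ determines $\bar H$ when $g_1\ne0$, and
$$(\bar Hv)'=S(v'-g'v_1/g_1).\tag{15}$$

Let $\Lambda$ be a large multiple of $6$, chosen after all constants hidden by $O$, $\lesssim$ and $\asymp$. A subscript $\Lambda$ allows a constant to depend on $\Lambda$. We choose $\alpha$ small last, and $o(1)$ refers to $\alpha\to0$. Put
$$\varphi(x)=\tfrac12(x_1^2+|\xi|^2),\qquad M_*=\alpha^{-2/7},\qquad \delta_*=\alpha M_*^2=M_*^{-3/2}.$$
To a point with $x_1>0$ and $\xi\neq0$, attach the scales
$$R=|\xi|,\qquad\varepsilon=\frac R{x_1},\qquad M=\frac1{\varepsilon+1/M_*},\qquad\delta=\alpha M^2,\qquad\sigma=\Lambda^{-5/2}\delta.$$
All points used below satisfy $\Lambda\delta_*\lesssim\varepsilon\lesssim\Lambda^{-3}$. Treating $\varepsilon\ge1/M_*$ and $\varepsilon<1/M_*$ separately gives
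$$M\gtrsim\Lambda^3,\qquad\delta\le\delta_*\lesssim\varepsilon/\Lambda,\qquad\varepsilon M^2\gtrsim\Lambda,\qquad(\varepsilon M_*)^{-2}\lesssim M.\tag{16}$$

The *local units* at such a point measure $x_1$ in units of $\varepsilon R$, $(\xi,z)$ in units of $R$, and function values in units of $R^2$. This rescaling preserves the iteration and leaves $S$ unchanged. In local units, $\nabla\varphi=(1,u,0)$ at that point, where $u=\xi/R$, and $\nabla^2\varphi=\operatorname{diag}(\varepsilon^2,1,1,0)$.

### B. Steering

Call a state *tame* if, in local units,
$$|g|,|p|\lesssim1,\qquad g_1\asymp|p_\xi|\asymp1,\qquad S\gtrsim\sigma I,\qquad\chi\gtrsim1,\qquad G,\ h,\ \chi g_z=O(\sigma).$$
All entries of $\bar H$ other than $\chi$ are then $O(\sigma)$.

**Lemma 4 (Steering).** *Take a tame state with $a\lesssim1$, a vector $\Delta\in\mathbb R^3$ with $|\Delta|\lesssim\delta$, and a $3\times3$ matrix $0\preceq Q\lesssim\sigma\delta I$. There is a finite sequence of steps with the following properties.*

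*(a) Each step has $|r|\lesssim1$, and its curvature is $\Lambda^2/M$, $\Lambda/M$ or $M^{-2}$. The total length is $O(\delta/\Lambda)$.*

*(b) Throughout, $p$ changes by $O(\delta)$, $g$ by $O(\delta/\Lambda)$, $g_1$ by $O(\Lambda\alpha)$, and $g_z$ by $O(\sigma\delta/(\Lambda\chi))$.*

*(c) At the end, $p'$ has changed by $\Delta+O(\Lambda^{-1/2}\delta)$, and $S$ by $-Q+O(\Lambda^{-1/2}\sigma\delta)$. The next step has length $\delta(1+O(\alpha))$.*

*Proof.* Put $w_0=\Lambda^2/M$ and $N_0=\Lambda\lceil M\rceil$. Write $Q=\frac{N_0}{3w_0}\sum_{i=1}^3b_ib_i^T$, so that $|b_i|\lesssim\Lambda^{-3/4}\delta/M$. Perform $\lceil M\rceil$ blocks, each consisting of the following steps.

1. Take $\Lambda$ *turning steps* with $w=w_0$. Let $w_0q'$ cycle through the six vectors $\Delta/N_0\pm b_i$. This is achieved by $r=v-(v\cdot p)g$ with $v=(0,S^{-1}q')$. Here $|q|\lesssim\sigma$ and $|r|\lesssim1$.
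2. Take one step with $r=0$ and $w=w_0/\Lambda$.
3. Take one *correcting step* with $w=w_0$ and $r=r_1\big(1,-p_1p_\xi/|p_\xi|^2,0\big)$. Choose $r_1$ to restore $g_1$ to its initial value.

Finish with one step with $r=0$ and $w=M^{-2}$.

The following estimates hold by induction over the steps. They show that $g$, $p$, $S/\sigma$ and $\chi g_z/\sigma$ change by $O(\delta)$, so the state stays tame.

We have $Z=1+O(\delta/M)$. Since $a_+=Z/w$, correcting steps have $t\asymp\Lambda\alpha$, and all other steps have $t\lesssim\alpha$. Within a block, $g_1$ therefore drifts by $O(\Lambda\alpha)$. Hence a correcting step has $r_1=O(1)$. It also has $q=O(\sigma)$, because $r_z=0$.

The lengths sum to $O(M\Lambda\alpha/w_0)=O(\delta/\Lambda)$, and $\sum t\lesssim\Lambda\delta/M$. At every step, $\chi r_z=q_z+O(\sigma)=O(\sigma)$. Since $y=t(r-g)$, these facts prove (a) and the bounds on $g$ in (b).

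By (4), each step changes $p$ by $wq+O(\Lambda\delta/M^2)$. The terms $wq'$ of the turning steps sum to $\Delta$, with partial sums $O(\delta)$. Those of the correcting steps total $O(Mw_0\sigma)=O(\Lambda^{-1/2}\delta)$. The errors total $O(\Lambda^2\delta/M)$.

By (6), each step changes $S$ by $-wq'q'^T(1+O(\delta/M))+O(t\sigma)$. Over the turning steps,
$$\sum wq'q'^T=Q+\frac{\Delta\Delta^T}{N_0w_0}=Q+O(\Lambda^{-1/2}\sigma\delta).$$
Over the correcting steps, this sum is $O(Mw_0\sigma^2)=O(\Lambda^{-1/2}\sigma\delta)$. The errors total $O(\Lambda\sigma\delta/M)$. Finally, the last step gives $\alpha a_+=(1-t)^2\delta$. ∎

### C. Tracking a Reference Curve

Consider smooth functions $x^*(\tau)$, $\gamma(\tau)$ and $S^*(\tau)$. Put
$$g^*=\nabla\varphi(x^*)+\gamma e_4,\qquad p^*=\frac{\dot x^*}{g^*\cdot\dot x^*},\qquad\psi=(\bar H^*\dot g^*)',$$
where $\bar H^*$ is determined by $(S^*,g^*)$. We call this a *reference curve* if the following hold at each $\tau$, in the local units of $x^*(\tau)$.

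- **(R1)** The first three derivatives of $x^*$ are $O(1)$, and $|\dot\xi^*|\asymp-g^*\cdot\dot x^*\asymp1$.
- **(R2)** $S^*\gtrsim\sigma I$ and $\chi^*\ge1/2$. Also, $G^*,h^*,\dot S^*,\ddot S^*=O(\sigma)$ and $\gamma,\dot\gamma,\ddot\gamma=O(\sigma/\chi^*)$.
- **(R3)** $Y:=-\dot S^*-p^{*\prime}\psi^T-\psi\,p^{*\prime T}\gtrsim\sigma I$.

**Lemma 5 (Tracking).** *Suppose that $a\lesssim1$ and that $(x,g,p,S)$ equals $(x^*,g^*,p^*,S^*)$ at $\tau=0$. Then the run can be continued along the curve through vertices $x^{(j)}$, attached to times $\tau_j$ with $\tau_{j+1}-\tau_j\asymp\delta$. At each vertex, $a\lesssim1$ and*
$$g=\nabla\varphi(x^{(j)})+\gamma(\tau_j)e_4,\qquad |x^{(j)}-x^*|+|p-p^*|\lesssim\delta,\qquad0\preceq S-S^*\lesssim\sigma\delta I.\tag{17}$$
*Consecutive vertices are joined by a period, consisting of the steps of Lemma 4 and one long step with $w\asymp1$, $|r|\lesssim1$ and $|y_1|\lesssim t/M$.*

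*Values can be assigned so that $f=\varphi$ at the vertices and every step satisfies*
$$\tfrac14\,y\cdot s\le f_+-f-g\cdot s\le\tfrac34\,y\cdot s.\tag{18}$$
*In the original units, every point of period $j$ then satisfies*
$$|x-x^*(\tau_j)|+|g-\nabla\varphi(x)|\lesssim\delta R,\qquad|f-\varphi(x)|\lesssim\delta^2R^2.\tag{19}$$

*Proof.* Work in the local units at $\tau_j$. With an absolute constant $c_1$ chosen below, put
$$\tilde x_j=x^{(j)}-x^*(\tau_j),\qquad\hat v_j=\dot x^*(\tau_j)-c_1\tilde x_j,\qquad\hat p_j=\frac{\hat v_j}{g\cdot\hat v_j}.$$
We maintain (17) together with $|p-\hat p_j|\lesssim\delta$. These bounds imply tameness.

Apply Lemma 4 with $\Delta=(\hat p_j-p)'$ and $Q=S-S^*(\tau_j)$. Since $g\cdot p=1$ determines $p_1$, the result is
$$p=\hat p_j+O(\Lambda^{-1/2}\delta),\qquad S=S^*(\tau_j)+O(\Lambda^{-1/2}\sigma\delta).\tag{20}$$
The next step is the long step, and its endpoint is $x^{(j+1)}$.

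*Position.* Every direction used in the period is $\hat p_j+O(\delta)$. Let $d\tau\asymp\delta$ be the total length of the period divided by $|g\cdot\hat v_j|$, and put $\tau_{j+1}=\tau_j+d\tau$. The displacement over the period is $dx=\hat v_j\,d\tau+O(\delta^2)$. Hence
$$\tilde x_{j+1}=(1-c_1d\tau)\tilde x_j+O(\delta^2).$$
The local units and $\delta$ change by factors $1+O(d\tau)$. For large $c_1$, the bound $|\tilde x_j|\lesssim\delta$ therefore persists.

*Gradient.* Prescribe the new gradient by (17). By Lemma 4(b), the long step has
$$y=\dot g^*d\tau+O(\delta/\Lambda),\qquad y_z=\dot\gamma\,d\tau+O\Big(\frac{\sigma\delta}{\Lambda\chi}\Big),\qquad y_1=O(\varepsilon^2\delta+\Lambda\alpha).$$
By (R1), $t=-y\cdot p\asymp\delta$. The step is thus admissible, with $w\asymp1$, $|r|\lesssim1$ and $|y_1|\lesssim t/M$.

*Matrix and direction.* Since $\bar H-\bar H^*=O(\sigma\delta)$, we have $tq'=(\bar Hy)'=\psi\,d\tau+O(\sigma\delta/\Lambda)$. In particular, $q=O(\sigma)$ and $Z=1+O(\delta)$. Equations (4), (6) and (20) give $a_+\asymp1$, $|p_+-\hat p_{j+1}|\lesssim\delta$, and
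$$S_+-S^*(\tau_{j+1})=Y\,d\tau+O(\Lambda^{-1/2}\sigma\delta).$$
By (R3), this matrix is positive semidefinite. In the new bounds on $p$ and $S$, the constants of the induction hypothesis appear only with a factor $\Lambda^{-1/2}$ or $\delta$. The induction therefore closes.

*Values.* On the steps of Lemma 4, set $f_+=f+\frac12(g+g_+)\cdot s$. On the long step, we then have
$$f_+-f-g\cdot s=\tfrac12dx\cdot\nabla^2\varphi\,dx+O(\delta^2/\Lambda),\qquad y\cdot s=dx\cdot\nabla^2\varphi\,dx+O(\delta^2/\Lambda).$$
This proves (18). Lemma 4 also gives (19). For its first gradient coordinate, the drift is $O(\Lambda\alpha R/\varepsilon)$ in the original units, which is $O(\delta R)$ by (16). ∎

### D. One Cycle

Put $\varepsilon_1=\Lambda^{-3}$, and let $\approx$ denote equality up to $\alpha^{1/7}$. A *launch state* has $g=\nabla\varphi(x)$ and, in local units,
$$\varepsilon/\varepsilon_1\approx1,\quad z\approx0,\quad p\approx(0,u,0),\quad a\approx1,\quad h/\sigma\approx0,\quad\chi\approx1,\quad C_0^{-1}I\preceq G/\sigma\preceq C_0I.$$
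The absolute constant $C_0\geq 1$ is fixed below. Launch states exist, since any such choice with $g\cdot p=1$ defines $H=\bar H+app^T\succ0$. We lead each launch state to another. By homogeneity, assume that it starts at $x_1=1$.

*1) The path.* Define $(x_1^*,\xi^*)$ by
$$\dot\xi=\lambda(\tau)\xi,\qquad x_1\dot x_1=-(1+\operatorname{Re}\lambda)R^2,$$
so that $\dot\varphi=-R^2$. Choose a small absolute constant $c_0$, and then a large absolute constant $T$. The complex rate $\lambda$ starts at $-1$ and passes through the five stages below. Each stage begins with one unit of time in which $\lambda$ moves smoothly along a segment to its new value.

| Stage | $\lambda$ | The stage ends |
|---|---|---|
| 1 | $-2$ | when $R=\varepsilon_1/T$ |
| 2 | $\mathrm i-c_0$ | when $R=\Lambda\delta_*$ |
| 3 | $\mathrm i$ | after time $\big(\varepsilon_1/(T\Lambda\delta_*)\big)^2$ |
| 4 | $\mathrm i+c_0$ | when $R=\varepsilon_1/T$ |
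| 5 | $-1$ | after one further unit of time |

After the first unit of time, $R\ge\varepsilon_1/8$. For the rest of stage 1, the quantity $2x_1^2+R^2$ is constant. Let $X$ be the value of $x_1$ at the end of that stage. In stages 2–5, we have $R=O(\varepsilon_1/T)$ and $x_1=X+O(\varepsilon_1^2/T^2)$, with constants independent of $T$. Hence, for large $T$ and some $c>0$ independent of $T$,
$$R\le\varepsilon_1/16\ \Rightarrow\ x_1\ge1+c\varepsilon_1^2,\qquad R\ge\varepsilon_1/32\ \Rightarrow\ x_1\le X-c\varepsilon_1^2.\tag{21}$$
In particular, the path ends with $x_1\ge1+c\varepsilon_1^2$.

*2) The block $G^*$.* Put $v=\dot\xi/R$, $u_\perp=\mathrm iu$ and $G_0=I+\frac12(uu_\perp^T+u_\perp u^T)$. Set $G^*=\sigma e^{\omega(\tau)}\hat G$ with $\omega(0)=0$. Here $\hat G$ moves smoothly, by convex combination, from the initial $G/\sigma$ to $G_0$ during the first unit of time. It equals $G_0$ afterwards.

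By (15), the upper left block of $Y$ is
$$\sigma e^{\omega}\Big[vv^T\hat G+\hat Gvv^T-\dot{\hat G}-(\dot\omega+\dot\sigma/\sigma)\hat G+O(\varepsilon^2)+o(1)\Big].\tag{22}$$
When $\lambda=\mathrm i$, we have $v=u_\perp$, and direct calculation gives
$$vv^TG_0+G_0vv^T-\dot G_0=G_0\succeq I/2.$$
Also, $\dot\sigma/\sigma=O(|\operatorname{Re}\lambda|+\varepsilon^2)$. For small $c_0$, the bracket in (22) is therefore at least $I/4$ wherever $|\lambda-\mathrm i|\le c_0$ and $\dot\omega\le c_0$.

The remaining times lie in an initial and a final interval of bounded length. There we obtain the same bound by taking $-\dot\omega$ to be a large constant. Stage 2 lasts an unbounded time as $\alpha\to0$, so we can return $\omega$ to $0$ during it. We then keep $\omega=0$ until just before stage 5. Thus $\omega$ is bounded, and the final bounds on $G^*/\sigma$ do not depend on $C_0$.

*3) The fourth coordinate.* Let $\vartheta(\tau)\in[0,1]$ be supported where $\lambda=\mathrm i$. Let it equal $1$ there except on two ramps of duration $1/\delta_*$, on which its derivatives are $O(\delta_*)$. For a large absolute integer $\Omega$, set
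$$z^*=\frac{R\vartheta\sin\Omega\tau}{\Omega},\qquad\gamma=\frac{\sigma z^*}{\chi^*},\qquad h^*=\frac{z^*}{R}(\sigma v+G^*v),\qquad\dot\chi^*=\sigma\Big(2\vartheta^2\cos^2\Omega\tau-\frac12\Big).$$
We start $\chi^*$ at the actual value of $\chi$.

Write $\zeta=\vartheta\cos\Omega\tau$. Where $\vartheta\ne0$, we have in local units
$$p^{*\prime}=-(v,\zeta)+o(1),\qquad\psi=(G^*v,\sigma\zeta)+O(\sigma/\Omega),\qquad\dot h^*=\zeta(\sigma v+G^*v)+O(\sigma/\Omega),$$
with constants independent of $\Omega$. The off-diagonal block of $Y$ is thus $O(\sigma/\Omega)$, and its last entry is $\sigma/2+O(\sigma/\Omega)$. Elsewhere these blocks are $0$ and $\sigma/2$. This proves (R3).

Stages 1, 2, 4 and 5 last $O_\Lambda(\log(1/\alpha))$, so they lower $\chi^*$ by $o(1)$. Each ramp lowers it by $O(\Lambda^{-5/2})$ at most. Between the ramps, it grows at a mean rate of order $\sigma$. Hence $\chi^*\ge1/2$ throughout, and at the end
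$$\chi^*\asymp_\Lambda1/\delta_*.\tag{23}$$

Conditions (R1) and (R2) now follow from the definitions. To match the launch state exactly, add corrections to $x^*$ and $h^*/\sigma$ that are supported in the first unit of time and have $C^3$-size $O(\alpha^{1/7})$ in local units. They preserve (R1)–(R3). Apply Lemma 5, and stop at the first vertex in the last half unit of time.

*4) The trigger step.* In this part and the next, $O$ may depend on $\Lambda$. At the last vertex, $\delta\asymp_\Lambda\alpha$. By (17),
$$g=\nabla\varphi(x),\qquad p=(0,u,0)+O(\alpha),\qquad z=O(\alpha),\qquad\bar He_4=\chi e_4+O(\alpha^2).$$
Let $T'=\varepsilon_1/\varepsilon\asymp T$. Take one step with
$$w=\frac{\alpha\chi}{1+T'},\qquad r=w^{-1/2}(e_4-p_zg),\qquad f_+=f+\tfrac12(g+g_+)\cdot s.$$
By (23), $w\asymp_\Lambda M_*^{-2}$. Also, $t=O(\alpha w)$, $q=w^{-1/2}\bar He_4$ and $Z=\chi+(1-t)^2$.

By (4) and (6), $g$ and $G$ change by $O(\alpha/M_*)$. The new state has
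$$\chi=1+O(\delta_*),\qquad h=O(\alpha/M_*),\qquad p=(0,u,O(1/M_*))+O(\alpha),$$
and the next length is $1+T'+O(\delta_*)$. The trigger step satisfies (18), and its endpoint satisfies (19).

*5) The overshoot.* The next step lands at $\xi=-T'u+O(\delta_*)$ and $z=O(1/M_*)$, and it changes $x_1$ by $O(\alpha)$. Assign this point the value and gradient of $\varphi$. Then
$$t=1+T'+O(\delta_*),\qquad w=1+O(\alpha),\qquad r=e_1+O(\alpha),\qquad r_z=O(\alpha/M_*).$$
By (15), $q'=(-Gu,0)+O(\alpha/M_*)$. Equations (4) and (6) give
$$p_+=-p/T'+O(\delta_*),\quad a_+=T'^2+O(\delta_*),\quad h_+=O(\alpha/M_*),\quad\chi_+=1+O(\delta_*),$$
$$G_+=\Pi G\Pi+O(\alpha/M_*),\qquad\Pi=I-(1+1/T')uu^T.$$
The singular values of $\Pi$ are $1$ and $1/T'$, and $\sigma$ changes by a factor of order $T^{-2}$. In its own local units, the new state is therefore a launch state, for a constant $C_0$ determined by $T$ and the final bounds of part 2.

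Repeat the cycle forever. Each cycle multiplies $x_1$ by at least $1+c\varepsilon_1^2/2$, and within a cycle $x_1$ stays comparable to its starting value. Hence the points tend to infinity.

### E. Fitting the Function

By the *distance* of two points, we mean the Euclidean distance of their $(x_1,\xi)$-components in the original units. Here $\Delta$ denotes a difference between the two points. We first record two facts about reference points.

**(F1)** *Points of different cycles are at distance $\gtrsim\varepsilon_1^2$ times the larger of their values of $x_1$.*

Indeed, the next cycle starts at $x_1=X+O(\varepsilon_1^2/T^2)$ and does not descend below that level, up to $o(1)$. By (21), the old cycle has $R\le\varepsilon_1/32$ near that level. By (21) again, the new cycle keeps $R\ge\varepsilon_1/16$ until it has risen well above the old one. Later cycles are higher still.

**(F2)** *For any two points, $|\Delta z^*|$ is at most a constant times their distance.*

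Since $|z^*|\lesssim R$ and $z^*=o(x_1)$, (F1) leaves only pairs in one cycle at distance at most $R/10$, with $z^*\ne0$ at one of them. If both lie in stage 1, then $|\Delta z^*|\lesssim R|\Delta\tau|\lesssim|\Delta\xi|$. Otherwise both lie where $R\asymp\Lambda\delta_*$ and $\tau-\arg\xi$ is constant. There $|\Delta z^*|\lesssim|\Delta\xi|+R\delta_*|\Delta\tau|$, while $|\Delta x_1|\gtrsim R\delta_*|\Delta\tau|$.

Now let $A=\operatorname{diag}(1,M_*^{-2},M_*^{-2},M_*^{-2})$. We claim that any two constructed triples satisfy
$$\mathcal D_{ij}:=f_i-f_j-g_j\cdot(x_i-x_j)\gtrsim_\Lambda\|x_i-x_j\|_A^2+M_*^{-2}\|g_i-g_j\|^2_{A^{-1}}.\tag{24}$$
Let $d$ be the distance of the two points, and let $\delta R$ denote the larger of its two values. Let $C_1$ be a large absolute constant.

*Far pairs: $d\ge C_1\delta R$.* By (19) and (F2), $\mathcal D_{ij}=d^2/2+O(d\,\delta R)\ge d^2/4$. The right side of (24) is at most $|x_i-x_j|^2+|g_i-g_j|^2\lesssim d^2$.

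*Near pairs: $d<C_1\delta R$.* By (F1) and (19), the points belong to one cycle. Their reference points are at distance $O(\delta R)=O(\varepsilon R/\Lambda)$, so the values of $\varphi$ there differ by $O(R^2/\Lambda)$. Since $\dot\varphi\asymp-R^2$, their times differ by $O(1/\Lambda)$. By (R1), the times then differ by $O(\delta)$. The points are therefore $O(1)$ periods apart, and no overshoot lies between them.

Work in common local units. Every step between the two points satisfies
$$\varepsilon^2s_1^2+\frac{|s'|^2}{M_*^2}+\frac{y_1^2}{\varepsilon^2M_*^2}+|y'|^2\lesssim_\Lambda y\cdot s=w\ell^2=\frac{t^2}{w}.\tag{25}$$
The left side is the right side of (24) for that step, written in local units. We check (25) for each kind of step.

- For the steps of Lemma 4, use $\max\{\varepsilon^2,M_*^{-2}\}\le M^{-2}\le w\lesssim_\Lambda1/M$, the bound $|y|\lesssim t$, and the last inequality in (16).
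- For long steps, use $w\asymp1$, $|y|\lesssim t$, $|y_1|\lesssim t/M$, and the same inequality.
- For the trigger step, use $w\asymp_\Lambda M_*^{-2}$, $p_1=O_\Lambda(\alpha)$, $|y|\lesssim_\Lambda M_*t$ and $\varepsilon M_*\ge1$.

For any two of these steps, with indices $l$ and $k$,
$$y_l\cdot s_k=t_l\ell_k\,(g_l-r_l)\cdot p_k=w_l\ell_l\ell_k(1+o(1)).$$
This holds because $|p_k-p_l|\lesssim\delta$ and $|r_l|\delta=o(1)$, including at the trigger step. If $i<j$, summing (18) over the steps from $i$ to $j$ gives
$$\mathcal D_{ji}\gtrsim\sum_{l\le k}w_l\ell_l\ell_k,\qquad\mathcal D_{ij}\gtrsim\sum_{l\ge k}w_l\ell_l\ell_k.$$
The steps fall into four classes, with $w\asymp_\Lambda1$, $M^{-1}$, $M^{-2}$ and $M_*^{-2}$. Restricting to one class at a time shows that both sums are $\gtrsim_\Lambda\big(\sum_k\sqrt{w_k}\,\ell_k\big)^2$. Now (25) and the triangle inequality prove (24).

Finally, let $c\le1/2$ be a valid constant in (24), and change variables so that $A=I$. Subtract $c|x|^2/2$ from the data. The resulting triples satisfy (1) with $L=M_*^2/c$, so they are interpolated by a convex, $L$-smooth function. Adding $c|x|^2/2$ back gives a function $f$ that satisfies Assumption 1 with
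$$\kappa\le1+M_*^2/c^2\le C\alpha^{-4/7}.$$
The constant $C$ is absolute because $\Lambda$ is now fixed. Since $\nabla f(x_k)=g_k$ for every $k$, the constructed sequence is the run of (2) on $f$, and $|x_k|\to\infty$. ∎
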